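# Accelerated Variance Reduced Extragradient Method with Almost No Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods such as Katyusha and AVR-SExtraGD minimize a regularized average of $n$ smooth convex functions with up to $\sqrt n$ times fewer gradients than any deterministic method. They draw a new random index at every inner iteration. We show that almost none of this randomness is needed, in any dimension.

We first attain the complexity $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ for strongly convex problems, and $O(n\log\log n+\sqrt{nL/\epsilon})$ for non-strongly convex problems, with $O(\log^5 n)$ random bits per pass over the data instead of $\Theta(n\log n)$. At the price of one factor $\log n$ in the square-root term, the *whole run* needs only polylogarithmically many bits. In the non-strongly convex case $O(\log n\log\log(L/\epsilon))$ bits suffice, and $(1-o(1))\log_2 n$ bits are necessary. The main tool is a cyclic extragradient method with one anchor point for each dyadic time scale, which keeps the $\sqrt n$ speedup, up to a logarithm, while repeating a single order.

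## 1 Introduction

We study the composite convex problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x)\Big\},\tag{1}$$

where the $f_i$ are convex and $L$-smooth, and $R$ is convex with an available proximal operator. Lasso, Elastic-Net and regularized logistic regression all have this form.

Let $x_*$ be a minimizer and $P_*=P(x_*)$. We are given $x_0$, $\Delta$ and $D$ with $P(x_0)-P_*\le\Delta$ and $\|x_0-x_*\|\le D$. In the strongly convex (SC) case, $R$ has modulus $\mu$ and $\kappa=L/\mu$. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb EP(\hat x)-P_*\le\epsilon$. We count component gradients and fair random bits. Throughout, $\log t$ means $\max\{1,\log_2t\}$, and $O(\cdot)$ hides only absolute constants.

### 1.1 Recent Research Progress

Katyusha (Allen-Zhu, 2017) and MiG (Zhou et al., 2018) accelerate stochastic variance reduction. The AVR-SExtraGD paper [AVR] adds an extragradient step to MiG. Its two main theorems state the complexities

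$$O\Big((n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big)\ \ \text{(SC)},\qquad O\Big(n\sqrt{\Delta/\epsilon}+\sqrt{nLD^2/\epsilon}\Big)\ \ \text{(non-SC)}.\tag{2}$$

The first term of the non-SC bound was reduced to $n\log n$ by Lan et al. (2019), and to $n\log\log n$ by Song et al. (2020) and Carmon et al. (2022). For $n\gg\kappa$, Hannah et al. (2018) save a factor $\log(n/\kappa)$ in the SC bound. Woodworth and Srebro (2016) proved that the square-root terms are optimal. They also proved that deterministic methods need $n$ in place of $\sqrt n$.

Thus the gradient count leaves almost no room for improvement, and some randomness is essential. The question is how much. The methods above use about $\log n$ bits per stochastic gradient. An easy saving comes from mini-batch Katyusha, whose variance calculation needs only pairwise independence within a batch. This still requires fresh bits in each of about $\sqrt\kappa\log(\Delta/\epsilon)$ iterations.

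The closest work we know is that of Jin et al. (2025). They reuse one sample sequence across subproblems that are solved to high accuracy and randomly perturbed. At the optimal gradient count, that sequence still has length about $n$. Variance reduction with a single shuffle has also been analyzed, with bounds of order $\kappa$ passes or more (Malinovsky et al., 2023). We know of no earlier method that obtains the $\sqrt n$ speedup, even up to logarithms, from polylogarithmically many bits.

### 1.2 Main Contributions

- We obtain both bounds in (2) with $O(\log^5n)$ random bits per $n$ gradients. The non-SC bound is sharpened to the best known one (Theorems 1(a) and 2(a)).
- With one extra factor $\log n$ in the square-root terms, the total number of bits is polylogarithmic. A non-SC problem needs only $O(\log\log(LD^2/\epsilon))$ shuffles, each generated from $O(\log n)$ bits (Theorems 1(b) and 2(b)).
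- At high accuracy, these totals are optimal up to a factor $O(\log\log(LD^2/\epsilon))$ in the non-SC case and $O(\log n)$ in the SC case (Proposition 3).

Table 1: Orders of cost for SC problems, with $\mathcal L=\log(\Delta/\epsilon)$ and $\kappa\ge1$.

| Method | Gradients | Random bits |
|---|---|---|
| Deterministic acceleration | $n\sqrt\kappa\,\mathcal L$ | $0$ |
| Katyusha, MiG, AVR-SExtraGD | $(n+\sqrt{n\kappa})\mathcal L$ | $(n+\sqrt{n\kappa})\mathcal L\log n$ |
| Pairwise independent mini-batches | $(n+\sqrt{n\kappa})\mathcal L$ | $\sqrt\kappa\,\mathcal L\log n$ |
| **Theorem 1(a)** | $(n+\sqrt{n\kappa})\mathcal L$ | $(1+\sqrt{\kappa/n})\mathcal L\log^5n$ |
| **Theorem 1(b)** | $(n+\sqrt{n\kappa}\log n)\mathcal L$ | $(\mathcal L+\log\log\kappa)\log n$ |

## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smoothness). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

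**Assumption 2** (Regularizer). *$R$ is proper, convex and lower semi-continuous, and $P$ has a minimizer.*

**Assumption 3** (Strong Convexity). *$R$ is $\mu$-strongly convex with $\mu>0$.*

These are the assumptions used in [AVR]. That paper states smoothness for the average, but its variance lemma uses smoothness of each component. We write $\mathrm{Prox}^\Psi_\eta(x)=\arg\min_w\{\Psi(w)+\|w-x\|^2/(2\eta)\}$.

### 2.2 Extragradient and Fixed-Order Methods

The extragradient method (Korpelevich, 1976) takes a predictor step and a corrector step from one center. Evaluating gradients at running averages accelerates it (Cutkosky, 2019; Joulani et al., 2020). Lan and Zhou (2018) and Jin et al. (2022) keep a separate average for each component, as we do.

For shuffled SGD, Mishchenko et al. (2020) showed that the order can be analyzed through partial sums of the gradients at the solution. We use this idea together with the dyadic decomposition behind the Rademacher–Menshov inequality. Our orders come from finite-field hashing in the style of Carter and Wegman (1979).

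### 2.3 Momentum Acceleration and Proximal Reductions

Our outer loop adapts loopless Katyusha (Kovalev et al., 2020) to a Moreau envelope. It removes the bias of an inner solver by randomized telescoping, following Asi et al. (2021) and Carmon et al. (2022). The doubly exponential warm start is modeled on Song et al. (2020).

To turn distance bounds into objective bounds, we increase the regularization as in proxBoost (Davis et al., 2021). Zhou (2026) also shrinks sample sizes as the regularization grows. The principal new ingredient here is Algorithm 1 and its analysis in Lemma 2.

## 3 The Cyclic Multi-Anchor Extragradient Method

**Instances.** An *instance with constants $(\ell,\mu)$* is a function $\Phi=\sum_{i\in I}\phi_i+\Psi$, where each $\phi_i$ is convex and $\ell$-smooth, and $\Psi$ is proper, closed and $\mu$-strongly convex. We append zero components until $N=|I|=2^h$ with $h\ge1$. For Problem (1), $\phi_i=f_i/n$, $\ell=L/n$ and $N\le2n$. Every $\Psi$ below is $R$ plus a linear and an isotropic quadratic term, so its proximal operator is available.

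A *table* is a family $y=(y_i)_{i\in I}$ of vectors, with $\|y\|^2=\sum_i\|y_i\|^2$. We write $y_B$ for its mean over $B\subseteq I$. If $u$ minimizes $\Phi$, our error measures are

$$X(x)=\frac\mu2\|x-u\|^2,\qquad Y(y)=\frac1{2\ell}\sum_i\|y_i-\nabla\phi_i(u)\|^2,\qquad\Lambda(x,y)=X(x)+Y(y).$$

**Orders.** Identify $I=\{0,\dots,N-1\}$ with the field $\mathbb F_N$, using binary digits as coordinates. Draw $\alpha\in\mathbb F_N$ from $h$ bits, and replace $0$ by $1$. The *order* visits the component $\alpha t$ (field product) at time $t=0,\dots,N-1$.

The *blocks of level $j$* are the sets $\{\alpha t:s2^j\le t<(s+1)2^j\}$. They form a binary tree. Let $B^\uparrow$ be the parent of $B$, and define the linear map

$$Hz=(z_B-z_{B^\uparrow})_B,$$

where $B$ ranges over the blocks of levels $0,\dots,h-1$.

---

**Algorithm 1** Phase

**Input:** instance $\Phi$, point $x$, table $y$, number of passes $K$, and $\theta\in(0,1]$.

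**Initialize:** draw one order. Set $\eta=\theta/(12h\ell)$. For $1\le j\le h$, set $a_j=x$ and $\omega_j=2^{-j}/(1-2^{-h})$. For $i\in I$, set $v_i=x$, $g_i=y_i$ and $\lambda_i=y_i-y_I$.

**For** $k=1,\dots,K$:

1. **For** $t=0,\dots,N-1$, with $i=\alpha t$:
   - $c=\sum_j\omega_ja_j$;
   - $z_i=\mathrm{Prox}^\Psi_{\eta k/N}(c-\eta k(g_i-\lambda_i))$;
   - $v_i\leftarrow\frac{k-1}{k+1}v_i+\frac2{k+1}z_i$, and then $g_i\leftarrow\nabla\phi_i(v_i)$;
   - $w_i=\mathrm{Prox}^\Psi_{\eta k/N}(c-\eta k(g_i-\lambda_i))$;
   - for each block $B$ of level $j\ge1$ that ends at time $t$, set $a_j\leftarrow w_B$.
2. $\lambda\leftarrow\lambda-\frac{k}{2\eta K^2}H^\top Hz$.

**Output:** $x^+=v_I$ and $y^+=g$.

---

Put

$$q=\frac{7h}K\sqrt{\ell/\mu}.\tag{3}$$

A phase is *balanced* if $\theta=q\le1$. By Lemma 2, a balanced phase contracts $\Lambda$ by the factor $q$ in expectation.

The reason is that the anchor $a_j$ penalizes oscillation of the iterates at time scale $2^j$. Together, the anchors control $\|Hz\|^2$, which pays for the multiplier update in Step 2. The order then enters the bound only through block sums of one *fixed* table. No gradient estimator inside a phase has to be unbiased.

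**Sampled instances.** Let $r\le N$ be a power of two and $y$ a table. To *sample $\Phi$ at ratio $r$*, draw an order and a uniformly random block $B$ of size $N/r$, and form

$$\Phi_B=\sum_{i\in B}r\phi_i+\Psi+\Big\langle\sum_{i\in I}y_i-r\sum_{i\in B}y_i,\ \cdot\ \Big\rangle.$$

This uses at most $2h$ bits. The result is an instance with constants $(r\ell,\mu)$, and its starting table is $(ry_i)_{i\in B}$.

The next routine converts a small $\Lambda$ into a small objective error.

---

**Algorithm 2** Finish

**Input:** instance $\Phi_0=\Phi$, point $x^0$, table $y$.

**Initialize:** $\nu_j=32((5/4)^j-1)$ and $\mu_j=2^{\nu_j}\mu$. Let $J\ge0$ be least with $\mu_J\ge N\ell$. Let $\gamma_0$ be the least power of two that is at least $\max\{1,2^{17}h\sqrt{\ell/\mu}\}$, and $\gamma_j=\max\{2^{-j}\gamma_0,1/N\}$.

**For** $j=0,\dots,J-1$:

1. Sample $\Phi_j$ at ratio $\max\{1,1/\gamma_j\}$, always with the input table $y$.
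2. On the sample, run a balanced phase of $\max\{1,\gamma_j\}$ passes from $x^j$. Call its output point $x^{j+1}$.
3. Set $\Phi_{j+1}=\Phi_j+\frac{\mu_{j+1}-\mu_j}2\|\cdot-x^{j+1}\|^2$, an instance with constants $(\ell,\mu_{j+1})$.

**Output:** one proximal gradient step for $\Phi_J$ from $x^J$, with step size $1/(N\ell)$.

---

Parts (b) of our theorems use only Algorithms 1 and 2. Parts (a) remove the factor $h$ in (3) by applying phases only to strongly regularized problems. Let $r$ be the least power of two that is at least $\min\{N,2h^4\}$. Then $2\le r\le4h^4$ and $h\le3r^{1/4}$. Put

$$p=1/r,\qquad\sigma=2^{18}r^2\ell,\qquad\Phi^c=P+\frac\sigma2\|\cdot-c\|^2,$$

and regard $\Phi^c$ as an instance with constants $(\ell,\sigma)$.

---

**Algorithm 3** One outer step

**Input:** points $x,z,\tilde x$, table $y$, weight $A>0$.

1. Set $A^+=A+\min\{pA/2,\sqrt{A/(32\sigma)}\}$, $\tau=1-A/A^+$ and $\beta=(2-p)\tau$.
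2. Set $c=(1-\tau)(1-p)x+(p-\tau)\tilde x+\beta z$.
3. Sample $\Phi^c$ at ratio $r$ with table $y$. Draw $m\ge1$ with $\Pr(m=j)=2^{-j}$.
4. On the sample, run $4+m$ balanced one-pass phases. The first starts at $c$, and each later one starts at the previous output pair. Let $x^k$ be the $k$-th output point.
5. Set $x^+=x^4+2^m(x^{4+m}-x^{3+m})$, $\hat g=\sigma(c-x^+)$ and $z^+=z-\beta A^+\hat g$.
6. With probability $p$, set $\tilde x^+=c$ and let $y^+$ be the table returned by a balanced one-pass phase on $\Phi^c$ from $(c,y)$. Otherwise keep $\tilde x$ and $y$.

---

All the methods store $O(n)$ vectors, as SAGA does. This is more than AVR-SExtraGD stores.

## 4 Convergence Analysis

The key lemmas and all proofs are in Appendix A.

### 4.1 For SC Problems

**Theorem 1** (Strongly Convex). *Under Assumptions 1, 2 and 3, an $\epsilon$-solution can be computed at either of the following costs.*

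*(a) In expectation,*

$$O\Big((n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big)\ \text{gradients}\quad\text{and}\quad O\Big((1+\sqrt{\kappa/n})\log\frac\Delta\epsilon\,\log^5n\Big)\ \text{bits}.$$

*(b) On every run, with $S=\big\lceil\log(\Delta/\epsilon)/\log\big(n/(\kappa\log^2n)\big)\big\rceil$,*

$$O\big((n+\sqrt{n\kappa}\log n)S\big)\ \text{gradients}\quad\text{and}\quad O\big((S+\log\log\kappa)\log n\big)\ \text{bits}.$$

Part (a) gives the SC bound in (2) for all parameters. Since $S\le\lceil\log(\Delta/\epsilon)\rceil$, part (b) also gives it when $\kappa\le n/\log^2n$. When $\kappa\le n/\log^4n$, part (b) includes the logarithmic saving of Hannah et al. (2018).

### 4.2 For Non-SC Problems

**Theorem 2** (Non-Strongly Convex). *Under Assumptions 1 and 2, an $\epsilon$-solution can be computed at either of the following costs.*

*(a) In expectation, $O(T)$ gradients and $O((T/n)\log^5n)$ bits, where*

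$$T=n\min\Big\{\log\log n,\ \log\frac\Delta\epsilon\Big\}+\sqrt{\frac{nLD^2}\epsilon}.$$

*(b) On every run,*

$$O\Big(n\log\log n+\sqrt{\frac{nLD^2}\epsilon}\,\log n\Big)\ \text{gradients}\quad\text{and}\quad O\Big(\log n\,\log\log\frac{LD^2}\epsilon\Big)\ \text{bits}.$$

Part (a) improves the non-SC bound in (2) and matches the best known gradient count. Part (b) consists of only $O(\log\log(LD^2/\epsilon))$ phases, each of which cycles through a fixed list of components.

### 4.3 How Many Bits Are Necessary

The deterministic lower bounds of Woodworth and Srebro have the following simple consequence.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge2$. Suppose an algorithm queries only points of $\operatorname{dom}R$, uses at most $T$ gradients and $b$ bits, and returns an $\epsilon$-solution for every problem with the given constants, in every dimension.*

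*(i) In the non-SC case, if $\epsilon\le c_0LD^2/n$, then $2^b\ge\min\{n,\ c_0^2n^2LD^2/(\epsilon T^2)\}$.*

*(ii) In the SC case, if $\kappa\ge1/c_0$, then $b\ge\log_2\frac{c_0\Delta}{\kappa\epsilon}-\frac T{c_0n\sqrt\kappa}$.*

The algorithms of parts (b) belong to this class. At the gradient count of Theorem 2(b), statement (i) gives $b\ge\log_2n-2\log_2\log n-O(1)$. At the gradient count of Theorem 1(b), statement (ii) gives $b=\Omega(\log(\Delta/\epsilon))$ when $n,\kappa$ are large and $\Delta/\epsilon\ge\kappa^2$.

## 5 Conclusions and Future Work

Accelerated variance reduction keeps its gradient complexity with polylogarithmically many random bits per pass. Up to one logarithmic factor, it keeps it with polylogarithmically many bits in total.

We do not know whether that factor can be removed for all $\kappa$ while the total remains polylogarithmic, or whether the tables can be avoided. The results are theoretical, and the constants have not been optimized.

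## References

[AVR] *Accelerated Variance Reduced Stochastic Extragradient Method for Sparse Machine Learning Problems.* Manuscript.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. ICML, 2022.

J. L. Carter, M. Wegman. Universal classes of hash functions. JCSS, 1979.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.

R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. Preprint, 2025.

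Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640, 2022.

P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.

G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 1976.

D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.

G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. arXiv:1905.12412, 2019.

G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Mathematical Programming, 2018.

G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. UAI, 2023.

K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

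C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281, 2020.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. ICML, 2018.

Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## Appendix A: Proofs

### A.1 Key Lemmas

Each routine uses fresh bits, so the lemmas apply conditionally on its input. We use the standard inequality for a convex $\ell$-smooth function,

$$\phi(w)\ge\phi(v)+\langle\nabla\phi(v),w-v\rangle+\frac1{2\ell}\|\nabla\phi(w)-\nabla\phi(v)\|^2.\tag{4}$$

For an instance $\Phi$ and $s\in\partial\Phi(v)$, it gives

$$\Phi(w)\ge\Phi(v)+\langle s,w-v\rangle+\frac\mu2\|w-v\|^2+\frac1{2\ell}\sum_i\|\nabla\phi_i(w)-\nabla\phi_i(v)\|^2.\tag{5}$$

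**Lemma 1** (Block Sums). *If a fixed table $e$ has $\sum_ie_i=0$, then for each level $j$,*

$$\mathbb E\sum_{B\text{ of level }j}\Big\|\sum_{i\in B}e_i\Big\|^2\le2\|e\|^2.$$

*Proof.* First let $\alpha$ be uniform on the nonzero elements. Distinct $i,i'$ share a block exactly when $\alpha^{-1}(i-i')\in\{1,\dots,2^j-1\}$. This has probability $\pi=(2^j-1)/(N-1)$. The expectation is therefore

$$(1-\pi)\|e\|^2+\pi\Big\|\sum_ie_i\Big\|^2\le\|e\|^2.$$

Under the actual distribution, each nonzero $\alpha$ has probability at most $2/N$, so the expectation at most doubles. ∎

**Lemma 2** (One Phase). *Algorithm 1 uses $h$ bits and $K$ gradients of each component. With $q$ as in (3),*

$$\mathbb E\Lambda(x^+,y^+)\le\frac{q^2}\theta X(x)+\theta Y(y).$$

*Proof.* Fix the order. Superscript $k$ marks the values computed in pass $k$, except that $\lambda^k$ is the multiplier used during that pass. Put $g^0=y$, $y_i^*=\nabla\phi_i(u)$ and $\lambda^*_i=y_i^*-y^*_I$.

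*Step 1: extragradient.* If $w=\mathrm{Prox}^\Psi_{\eta k/N}(c-\eta ks)$, then for every $w'\in\operatorname{dom}\Psi$,

$$k\langle s,w-w'\rangle+\frac kN(\Psi(w)-\Psi(w'))\le\frac{\|c-w'\|^2-\|w-w'\|^2-\|w-c\|^2}{2\eta}.$$

Apply this to $w_i^k$ with $w'=u$, and to $z_i^k$ with $w'=w_i^k$. Add the two results and the inequality

$$k\langle g_i^k-g_i^{k-1},z_i^k-w_i^k\rangle\le\frac{\eta k^2}2\|g_i^k-g_i^{k-1}\|^2+\frac1{2\eta}\|z_i^k-w_i^k\|^2.$$

The expression $\|c-u\|^2-\|z_i^k-c\|^2$ is affine in $c$, and $\sum_j\omega_j=1$. We obtain

$$\begin{aligned}&k\langle g_i^k-\lambda_i^k,z_i^k-u\rangle+\frac kN(\Psi(z_i^k)-\Psi(u))\\&\quad\le\frac1{2\eta}\sum_j\omega_j\big(\|a_j-u\|^2-\|w_i^k-u\|^2-\|z_i^k-a_j\|^2\big)+\frac{\eta k^2}2\|g_i^k-g_i^{k-1}\|^2.\end{aligned}\tag{6}$$

*Step 2: anchors.* During a block $B$ of level $j$, the anchor $a_j$ is constant. Let $B',B''$ be the children of $B$. Convexity gives

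$$\sum_{i\in B}\big(\|a_j-u\|^2-\|w_i^k-u\|^2\big)\le2^j\big(\|a_j-u\|^2-\|w_B^k-u\|^2\big).$$

Convexity on each child, and the fact that the mean minimizes a sum of squared distances, give

$$\sum_{i\in B}\|z_i^k-a_j\|^2\ge2^{j-1}\big(\|z^k_{B'}-z^k_B\|^2+\|z^k_{B''}-z^k_B\|^2\big).$$

The first bound telescopes over all blocks and passes, because $w_B^k$ is the next anchor. Since $1\le2^j\omega_j\le2$, the anchor terms in (6), summed over $i$ and $k$, are at most

$$\frac h\eta\|x-u\|^2-\frac1{4\eta}\sum_k\|Hz^k\|^2.\tag{7}$$

*Step 3: multipliers.* The table $e=\lambda^*-\lambda^1$ is the centered version of $y^*-y$. It does not depend on the order, and $\|e\|^2\le2\ell Y(y)$. Put $\xi^*=(\sum_{i\in B}e_i)_B$ over the blocks of levels $0,\dots,h-1$. Telescoping along the tree gives, for every table $z$,

$$\langle\xi^*,Hz\rangle=\sum_i\langle e_i,z_i-z_I\rangle=\langle e,z\rangle.$$

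Hence $\lambda^*=\lambda^1+H^\top\xi^*$. Also $\lambda^k=\lambda^1+H^\top\xi^k$, where $\xi^1=0$, $\xi^{k+1}=\xi^k-\rho kHz^k$ and $\rho=1/(2\eta K^2)$. The map $H$ vanishes on constant tables. Expanding $\|\xi^{k+1}-\xi^*\|^2$ therefore yields

$$\sum_{k,i}k\langle\lambda_i^k-\lambda_i^*,z_i^k-u\rangle=\sum_kk\langle\xi^k-\xi^*,Hz^k\rangle\le\eta K^2\|\xi^*\|^2+\frac1{4\eta}\sum_k\|Hz^k\|^2.\tag{8}$$

The last sum cancels the one in (7).

*Step 4: averaging.* Let $\Gamma_k=k(k+1)/2$, so that $\Gamma_kv_i^k=\Gamma_{k-1}v_i^{k-1}+kz_i^k$. Apply (4) at $v_i^k$, with $w=v_i^{k-1}$ and weight $\Gamma_{k-1}$, and with $w=u$ and weight $k$. This gives

$$\begin{aligned}\Gamma_k\phi_i(v_i^k)\le{}&\Gamma_{k-1}\phi_i(v_i^{k-1})+k\phi_i(u)+k\langle g_i^k,z_i^k-u\rangle\\&-\frac{\Gamma_{k-1}}{2\ell}\|g_i^k-g_i^{k-1}\|^2-\frac k{2\ell}\|g_i^k-y_i^*\|^2.\end{aligned}\tag{9}$$

We have $\eta\ell\le1/4$. For $k\ge2$, the first negative term thus absorbs the last term of (6). For $k=1$, that term is at most $\eta\|g_i^1-y_i^*\|^2+\eta\|y_i-y_i^*\|^2$, and the second negative term absorbs the first summand.

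Let $\psi_i=\phi_i+\Psi/N-\langle\lambda_i^*,\cdot\rangle$. Combining (6)–(9) with convexity of $\Psi$ gives, for every order,

$$\Gamma_K\sum_i\big(\psi_i(v_i^K)-\psi_i(u)\big)\le\frac h\eta\|x-u\|^2+\eta K^2\|\xi^*\|^2+2\eta\ell Y(y).\tag{10}$$

Since $-Ny_I^*\in\partial\Psi(u)$, we have $0\in\partial\psi_i(u)$. As in (5),

$$\psi_i(v_i^K)-\psi_i(u)\ge\frac\mu{2N}\|v_i^K-u\|^2+\frac1{2\ell}\|g_i^K-y_i^*\|^2.$$

So the left side of (10) is at least $\frac{K^2}2\Lambda(x^+,y^+)$.

*Step 5: expectation.* Lemma 1 gives $\mathbb E\|\xi^*\|^2\le4h\ell Y(y)$. Therefore

$$\mathbb E\Lambda(x^+,y^+)\le\frac{4h}{\eta\mu K^2}X(x)+12h\eta\ell Y(y).$$

Substitute $\eta=\theta/(12h\ell)$ and use $48\le7^2$. ∎

**Lemma 3** (Sampling). *Sample $\Phi$ at ratio $r$ with table $y$, and put $\chi=2r\ell/\mu$. Let $u_B$ minimize $\Phi_B$, and let $\Lambda_B$ be the error of $(x,(ry_i)_{i\in B})$ for $\Phi_B$. Then $\mathbb E\Phi_B=\Phi$, and there is $\zeta\in\partial\Phi_B(u)$ such that*

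$$\frac{\mathbb E\|\zeta\|^2}{2\mu}\le\chi Y(y),\qquad\mathbb EX(u_B)\le\chi Y(y),\qquad\mathbb E\Lambda_B\le2(1+\chi)\Lambda(x,y).$$

*Proof.* Each index lies in $B$ with probability $1/r$, so $\mathbb E\Phi_B=\Phi$. Let $e$ be the centered version of $y^*-y$, as above. Optimality of $u$ gives $\zeta=r\sum_{i\in B}e_i\in\partial\Phi_B(u)$. By Lemma 1, $\mathbb E\|\zeta\|^2\le2r\|e\|^2\le4r\ell Y(y)$.

Put $Q_B=\frac r{2\ell}\sum_{i\in B}\|\nabla\phi_i(u_B)-y_i^*\|^2$. Adding (5) for $\Phi_B$ at $u$ and at $u_B$ gives

$$2X(u_B)+2Q_B\le\langle\zeta,u-u_B\rangle\le\frac{\|\zeta\|^2}{2\mu}+X(u_B).$$

Thus $\mathbb E[X(u_B)+2Q_B]\le\chi Y(y)$. Finally, take expectations in

$$\Lambda_B\le2X(x)+2X(u_B)+\frac r\ell\sum_{i\in B}\|y_i-y_i^*\|^2+2Q_B.\qquad∎$$

**Lemma 4** (Finish). *The output of Algorithm 2 satisfies $\mathbb E\Phi(\hat x)-\min\Phi\le6\Lambda(x^0,y)$. The algorithm uses $O(N+Nh\sqrt{\ell/\mu})$ gradients and $O(h\log\log(N\ell/\mu))$ bits.*

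*Proof.* Let $u_j$ minimize $\Phi_j$, and let $\Lambda_j=X_j+Y_j$ be the error of $(x^j,y)$ for $\Phi_j$. Define

$$s_j=\frac{\mu_{j+1}}2\|x^{j+1}-u_j\|^2,\qquad W_j=\Lambda_0+\sum_{k<j}s_k.$$

Comparing $\Phi_{j+1}$ at $u_{j+1}$ and $u_j$ shows that $\min\Phi_{j+1}\le\min\Phi_j+s_j$ and $\|x^{j+1}-u_{j+1}\|\le\|x^{j+1}-u_j\|$. Hence $X_j\le W_j$. By (5) and $\Phi\le\Phi_j$,

$$Y_j\le2Y_0+2(\Phi(u_j)-\min\Phi)\le2W_j.$$

So $\Lambda_j\le3W_j$.

Let $q_j=7h\sqrt{\ell/\mu_j}/\gamma_j$, which is at most $2^{-14+j-\nu_j/2}$. Since $\nu_{j+1}-\nu_j=\nu_j/4+8$ and $\nu_j\ge8j$,

$$q_j\mu_{j+1}/\mu_j\le2^{-6-j}.$$

The phase in stage $j$ has contraction factor at most $q_j$. If the sampling ratio exceeds one, then $\chi\le q_j^2\le q_j$. Otherwise the sample is $\Phi_j$ itself. In both cases, conditionally on the past, Lemmas 2 and 3 give

$$\frac{\mu_j}2\mathbb E\|x^{j+1}-u_j\|^2\le2q_j\cdot4\Lambda_j+2q_j\Lambda_j\le30q_jW_j.$$

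Consequently $\mathbb EW_{j+1}\le(1+2^{-1-j})\mathbb EW_j$, and $\mathbb EW_J\le3\Lambda_0$.

The standard proximal gradient inequality gives $\Phi_J(\hat x)-\min\Phi_J\le\frac{N\ell}2\|x^J-u_J\|^2\le X_J$. Therefore $\Phi(\hat x)-\min\Phi\le2W_J$.

The cost is at most $2\gamma_0N+J+N$ gradients and $3hJ$ bits. Here $J=O(\log\log(N\ell/\mu))$, which is also $O(N+N\sqrt{\ell/\mu})$. ∎

For Algorithm 3, let $u_c$ minimize $\Phi^c$, and put $y^c=(\nabla\phi_i(u_c))_i$ and $G(c)=\min\Phi^c-P_*$. This shifted Moreau envelope is nonnegative, convex and $\sigma$-smooth, with $G(x_*)=0$ and $\nabla G(c)=\sigma(c-u_c)$. Within one outer step, write

$$X=\frac{\|\nabla G(c)\|^2}{2\sigma},\qquad Y=\frac{\|y-y^c\|^2}{2\ell},\qquad\Lambda=X+Y,\qquad\delta=\frac p{100}.$$

These $X,Y,\Lambda$ are the errors of $(c,y)$ for $\Phi^c$.

**Lemma 5** (Gradient Estimator). *We have $\frac1{2\sigma}\mathbb E\|\hat g-\nabla G(c)\|^2\le\delta\Lambda$. For every fixed $w$,*

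$$G(w)\ge G(c)+\langle\mathbb E\hat g,w-c\rangle+\frac1{4\ell}\|y^w-y^c\|^2-\delta\Lambda.\tag{11}$$

*Proof.* Here $\chi=2^{-17}p$. Each phase on the sample has contraction factor at most $7h\sqrt{r\ell/\sigma}\le\bar q:=r^{-1/4}/16$. Given $B$, Lemma 2 gives $\frac\sigma2\mathbb E\|x^k-u_B\|^2\le\bar q^k\Lambda_B$. The series obtained by averaging over $m$ therefore converges absolutely and telescopes, so $\mathbb E[x^+\mid B]=u_B$. Moreover,

$$\frac\sigma2\mathbb E\big[\|x^+-u_B\|^2\mid B\big]\le3\Big(\bar q^4+2\sum_{j\ge1}2^j\bar q^{3+j}\Big)\Lambda_B\le17\bar q^4\Lambda_B.$$

By Lemma 3, $\frac\sigma2\mathbb E\|x^+-u_c\|^2\le(68\cdot2^{-16}p+\chi)\Lambda\le\delta\Lambda$. This is the first claim.

For the second, apply (5) to the sample at $u_B$ and at $u_c$:

$$\Phi^c_B(u_w)\ge\Phi^c_B(u_B)+\frac\sigma2\|u_w-u_B\|^2+\frac r{2\ell}\sum_{i\in B}\|y_i^w-\nabla\phi_i(u_B)\|^2,$$

$$\Phi^c_B(u_B)\ge\Phi^c_B(u_c)-\frac{\|\zeta\|^2}{2\sigma}+\frac r{2\ell}\sum_{i\in B}\|\nabla\phi_i(u_B)-y_i^c\|^2.$$

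Adding and taking expectations gives

$$\Phi^c(u_w)-P_*\ge G(c)+\frac\sigma2\mathbb E\|u_w-u_B\|^2+\frac1{4\ell}\|y^w-y^c\|^2-\chi Y.$$

The left side equals $G(w)+\frac\sigma2(\|u_w-c\|^2-\|u_w-w\|^2)$. Also

$$\|u_w-u_B\|^2-\|u_w-c\|^2+\|u_w-w\|^2=\|c-u_B+u_w-w\|^2+2\langle c-u_B,w-c\rangle.$$

Since $\mathbb E\hat g=\sigma\mathbb E(c-u_B)$, inequality (11) follows. ∎

Define

$$E=\frac{\|y-y^{\tilde x}\|^2}{2\ell},\qquad U=(1-p)G(x)+G(\tilde x)+E,\qquad Z=\frac12\|z-x_*\|^2.$$

**Lemma 6** (Outer Loop).

*(i) One outer step satisfies $\mathbb E[A^+U^++Z^+]\le AU+Z$.*

*(ii) Running from $A=A_0$ until $A\ge A_1$ uses, in expectation, $O(n\Pi)$ gradients and $O(\Pi\log^5n)$ bits, where*

$$\Pi=\log\frac{\min\{A_1,1/\ell\}}{A_0}+\sqrt{\ell A_1}.$$

*(iii) If the loop starts at $x_1$, meaning $x=z=\tilde x=x_1$ and $y_i=\nabla\phi_i(x_1)$, then $U\le2(P(x_1)-P_*)$.*

*(iv) Algorithm 2 on $\Phi^{\tilde x}$ from $(\tilde x,y)$ gives $\mathbb EP(\hat x)-P_*\le7U$, using $O(n)$ gradients and $O(\log^2n)$ bits.*

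*Proof.* (i) We have $\tau\le p/2$, and the three weights defining $c$ sum to one. Average (11) at $w=x,\tilde x,x_*$ with these weights. Using $\frac1{4\ell}\|y^{\tilde x}-y^c\|^2\ge Y/4-E/2$, we get

$$G(c)\le(1-\tau)(1-p)G(x)+(p-\tau)(G(\tilde x)+E)+\beta\langle\mathbb E\hat g,z-x_*\rangle-\frac p8Y+\delta\Lambda.$$

Next, $\beta^2A^+\le4(A^+-A)^2/A^+\le1/(8\sigma)$. By Lemma 5,

$$\beta\langle\mathbb E\hat g,z-x_*\rangle=\frac{Z-\mathbb EZ^+}{A^+}+\frac{\beta^2A^+}2\mathbb E\|\hat g\|^2\le\frac{Z-\mathbb EZ^+}{A^+}+\frac{X+\delta\Lambda}4.$$

Smoothness of $G$ and $x^+=c-\hat g/\sigma$ give $\mathbb EG(x^+)\le G(c)-X+\delta\Lambda$. The phase in Step 6 has contraction factor at most $1/16$, so

$$\mathbb EU^+\le G(c)+(1-p)(G(\tilde x)+E-X)+(\delta+p/16)\Lambda.$$

Combining the last three displays,

$$\mathbb EU^+\le(1-\tau)U+\frac{Z-\mathbb EZ^+}{A^+}-\Big(\frac34-p\Big)X-\frac p8Y+\Big(\frac94\delta+\frac p{16}\Big)\Lambda.$$

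Since $p\le1/2$ and $\delta=p/100$, the last three terms have a nonpositive sum. Multiply by $A^+$.

(ii) If the first term attains the minimum in Step 1, then $A\le1/\ell$ and $A$ grows by the factor $1+p/2$. Otherwise $\sqrt A$ grows by at least $1/(17\sqrt\sigma)$. So there are $O(r\Pi)$ steps. Since $\mathbb Em=2$, each uses at most $7N/r$ gradients and $O(h)$ bits in expectation. Finally, $r\le4h^4$.

(iii) By (5), $E\le P(x_1)-\min\Phi^{x_1}$. Hence both $G(x_1)+E$ and $G(x_1)$ are at most $P(x_1)-P_*$.

(iv) Smoothness gives $\|\nabla G(\tilde x)\|^2/(2\sigma)\le G(\tilde x)$, so the input error is at most $U$. Since $P\le\Phi^{\tilde x}$, Lemma 4 gives $\mathbb EP(\hat x)-P_*\le G(\tilde x)+6U\le7U$. The cost follows from $h\sqrt{\ell/\sigma}\le1$. ∎

### A.2 Proof of Theorem 1

(a) Define $\mu'$ by $1/\mu'=1/\mu+1/\sigma$. Strong convexity gives

$$G(c)\ge\min_w\Big\{\frac\mu2\|w-x_*\|^2+\frac\sigma2\|w-c\|^2\Big\}=\frac{\mu'}2\|c-x_*\|^2.$$

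Start the outer loop at $x_0$, so that $U\le2\Delta$. In each round, reset $z=\tilde x$ and $A=1/\mu'$, and run until $A\ge4/\mu'$.

After a reset, $Z\le U/\mu'$. By Lemma 6(i), each round therefore halves $U$ in expectation. Its cost is given by Lemma 6(ii) with $\Pi=O(1+\sqrt{\kappa/n})$. After $\lceil\log(14\Delta/\epsilon)\rceil$ rounds, Lemma 6(iv) yields an $\epsilon$-solution.

(b) Take $\Phi=P$, $x=x_0$ and $y_i=\nabla\phi_i(x_0)$. By (5), $\Lambda\le\Delta$. Run successive balanced phases with $K=\lceil14h\sqrt{\kappa/n}\rceil$. Each uses $O(n+\sqrt{n\kappa}\log n)$ gradients and $h$ bits, and has

$$q\le\min\{1/2,\ 7h\sqrt{\kappa/n}\}.$$

Thus $\log_2(1/q)=\Omega(\log(n/(\kappa\log^2n)))$, and $O(S)$ phases give $\mathbb E\Lambda\le\epsilon/6$. Now apply Lemma 4, noting that $N\ell/\mu\le2\kappa$. ∎

### A.3 Proof of Theorem 2

We prove (b) first. For a parameter $\mu>0$, let $\Phi=P+\frac\mu2\|\cdot-x_0\|^2$, and put

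$$V=\frac{\mu D^2}2,\qquad\bar\kappa=\max\{4,L/\mu\},\qquad M=\lceil\log_2\log_2\bar\kappa\rceil.$$

Comparison with $x_*$ gives $\min\Phi\le P_*+V$ and $\|u-x_0\|\le D$. Hence $X(x_0)\le V$. The table $y^0=(\nabla\phi_i(x_0))_i$ satisfies $Y(y^0)\le LD^2/2\le\bar\kappa V$.

For $s=0,\dots,M-1$, run a phase from $(x_0,y^s)$ with

$$K_s=\big\lceil2^{s-M}\,7h\sqrt{\ell/\mu}\big\rceil,\qquad\theta_s=\tfrac18\bar\kappa^{-2^{-s-1}},$$

and call its output $(x^{s+1},y^{s+1})$. In this phase $q\le2^{M-s}$. Let $C_s=64\cdot4^{M-s}\bar\kappa^{2^{-s}}$, so that $Y(y^0)\le C_0V$. If $\mathbb EY(y^s)\le C_sV$, then Lemma 2 gives

$$\mathbb E\Lambda(x^{s+1},y^{s+1})\le\big(4^{M-s}/\theta_s+\theta_sC_s\big)V=C_{s+1}V.$$

By induction, $\mathbb E\Lambda(x^M,y^M)\le128V$. Algorithm 2 then returns $\hat x$ with

$$\mathbb E\Big[P(\hat x)-P_*+\frac\mu2\|\hat x-x_0\|^2\Big]\le769V\le385\mu D^2.\tag{12}$$

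In total there are $O(M)$ phases, $O(hM)$ bits and $O(nM+h\sqrt{nL/\mu})$ gradients. Distinguishing whether $\bar\kappa\le4n^4$ shows that $nM=O(n\log\log n+\sqrt{nL/\mu})$. Taking $\mu=\epsilon/(385D^2)$ proves (b).

For (a), use whichever of the following procedures has the smaller bound. Both end with the step in Lemma 6(iv).

*Without a warm start.* Start the outer loop at $x_0$, with $A_0=D^2/\Delta$ and $A_1=18D^2/\epsilon$. Initially $A_0U+Z\le\frac52D^2$. By Lemma 6, the final expected error is at most $7\cdot\frac52D^2/A_1\le\epsilon$, and

$$\Pi=O\big(\log(\Delta/\epsilon)+\sqrt{\ell D^2/\epsilon}\big).$$

*With a warm start.* Compute a point $x_1$ satisfying (12) with $\mu=h^2\ell$. This takes $O(n\log\log n)$ gradients and $O(\log^2n)$ bits. Start the outer loop at $x_1$, with $A_0=1/\mu$ and $A_1=5400D^2/\epsilon$. Initially,

$$\mathbb E[A_0U+Z]\le\mathbb E\Big[\frac2\mu(P(x_1)-P_*)+\|x_1-x_0\|^2\Big]+D^2\le771D^2.$$

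The final expected error is at most $7\cdot771D^2/A_1\le\epsilon$, and

$$\Pi=O\big(\log h+\sqrt{\ell D^2/\epsilon}\big).$$

Since $n\sqrt{\ell D^2/\epsilon}=\sqrt{nLD^2/\epsilon}$, Lemma 6(ii) gives the stated costs. ∎

### A.4 Proof of Proposition 3

We use the deterministic lower bounds of Woodworth and Srebro (2016, Theorems 3 and 4) in the following form. There is an absolute $c_0>0$ such that, for $n\ge2$, a deterministic algorithm with error at most $\epsilon'$ on all problems in all dimensions needs at least

- $c_0n\sqrt{LD^2/\epsilon'}$ queries in the non-SC case, if $\epsilon'\le c_0LD^2$;
- $c_0n\sqrt\kappa\log_2\big(c_0\Delta/(\kappa\epsilon')\big)$ queries in the SC case, if $\kappa\ge1/c_0$.

Their constraint set and their common quadratic term are placed in $R$.

Fix one of the $2^b$ bit strings. It has probability $2^{-b}$ and the objective error is nonnegative. The resulting deterministic algorithm therefore has error at most $\epsilon'=2^b\epsilon$ on every problem.

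In case (i), either $2^b>n$, or $\epsilon'\le c_0LD^2$ and the first bound applies. In case (ii), the second bound applies. Rearranging gives both claims. ∎
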